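# A Short Proof of Simultaneous Coverage and Efficiency in Online Conformal Prediction

Claude

*Autonomous unpublished manuscript*

**Abstract.** The main result of Vaze [9] states that adaptive conformal inference, run separately on the cells of a grid, controls both conditional coverage and prediction-set size against a drifting Hölder oracle. Its proof combines concentration of visit counts, a mean-square contraction in each cell, a conversion from squared to absolute error, and an aggregation over cells. We replace all four with one telescoping sum of a smoothed absolute error. The argument cites no outside result, needs fewer assumptions, and holds for every bandwidth and step size. It gives the stated rate at the original tuning, and the faster, minimax-optimal rate at a different tuning. We also show that the original statement needs a vanishing lower bound on the path length, and we determine its exact order. Short proofs of the companion results for adversarial and scalar stochastic scores are included.

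## 1 Introduction

A forecast is more useful when it comes with a set of plausible outcomes. Conformal prediction [10] builds such a set from a score function $s$ and a threshold $q$:
$$C(X)=\{y:s(X,y)\le q\}.$$
The set should contain the response with probability $1-\alpha$, which is called *coverage*. It should also be small, which is called *efficiency*. Raising $q$ helps the first goal and hurts the second, so the ideal threshold is the $(1-\alpha)$-quantile of the score.

### 1.1 Online Conformal Prediction

Under distribution shift this quantile moves. In round $t$ the learner sees $X_t$ and picks a threshold $q_t\in A=[0,D]$, after which the score $r_t=s(X_t,Y_t)$ is realized. Adaptive conformal inference (ACI), due to Gibbs and Candès [4], takes the following form when applied to thresholds:
$$q_{t+1}=\Pi_A[q_t-\eta g_t],\qquad g_t=\mathbf 1\{r_t\le q_t\}-(1-\alpha).\tag{1}$$
Here $\Pi_A$ is the projection onto $A$ and $\eta>0$ is the step size.

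The classical guarantee for ACI concerns the signed sum of the $g_t$, in which errors can cancel. Several works bound non-cancelling errors instead. Gibbs and Candès [4, 5] bound the squared distance to a moving oracle, and Bhatnagar et al. [3] bound the quantile error through dynamic regret. For scalar thresholds, Liang, Ren and Chen [7] obtain the minimax cumulative coverage error up to logarithms, using drift detection. Gui, Barber and Ma [6] show that ACI with decaying steps on i.i.d. scores has cumulative error of order $\sum_t\sqrt{\eta_t}$. Vaze [9] treats coverage and efficiency together and lets the oracle depend on the covariate. The models and algorithms below are taken from [9].

### 1.2 Limitations of the Existing Analyses

**Squared versus absolute error.** The quantities to be bounded are sums of absolute errors. The route through squared error, used in [4, 5, 9], needs a curvature or contraction estimate and then Cauchy–Schwarz to reach them.

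**Separate clocks for the cells.** The proof in [9] follows each cell along its own random visit times. It must therefore control the visit counts, carry a spatial bias through a recursion, and recombine the cells.

### 1.3 Problem Formulation and Results

Set size is measured by a nondecreasing $L$-Lipschitz function $\Lambda$ of the threshold. Given oracle thresholds $u_t^*$, the **dynamic regret** is
$$R(T)=\sum_{t=1}^T|\Lambda(q_t)-\Lambda(u_t^*)|,$$
taken in expectation in the stochastic models. The oracle and the **coverage violation** $Q(T)$ depend on the model.

**Model I: adversarial scores.** The scores $r_t\in A$ are arbitrary, $u_t^*=r_t$, and $Q(T)=\sum_t(r_t-q_t)_+$. Drift is measured by $\mathcal P_T=\sum_{t<T}|r_{t+1}-r_t|$.

**Model II: stochastic scalar scores.** The score $r_t\in A$ has distribution function $F_t$, the oracle is its $(1-\alpha)$-quantile, and $Q(T)=\sum_t\mathbb E|F_t(q_t)-(1-\alpha)|$. Drift is measured by $V_T=\sum_{t<T}\|F_{t+1}-F_t\|_\infty$.

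**Model III: stochastic conditional scores.** Given $X_t=x\in[0,1]^d$, the score has distribution function $F_t(\cdot\mid x)$ and $(1-\alpha)$-quantile $u_t^*(x)$. Both $q_t$ and $u_t^*$ are now functions, evaluated at $X_t$, and
$$Q(T)=\sum_{t=1}^T\mathbb E\big|F_t(q_t(X_t)\mid X_t)-(1-\alpha)\big|,\qquad \mathcal S_T=\sum_{t<T}\|u_{t+1}^*-u_t^*\|_\infty .$$
In this model [9] charges only under-coverage, so an upper bound on our $Q(T)$ is a stronger statement.

**Summary.** Our main contribution is a short proof of the Model III theorem [9, Theorem 9], in the stronger form of Theorem 5. Section 6 contains the whole proof. We telescope a smoothed absolute error, summed over all cells in ordinary time. The smoothing is flat near zero, which removes the spatial bias from the calculation. Its slope is at most one, so drift is charged linearly.

The ingredients are classical. The telescoping follows Zinkevich's dynamic regret argument [12], with the square replaced by another potential. Smooth approximations of $|x|$ that vanish near zero go back to Yamada and Watanabe [11]. General smooth potentials for online gradient methods appear in Ahunbay [1]. What we add is the choice of potential for this problem.

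**Notation and conventions.** We write $\tau=1-\alpha$ and $\kappa=\min(\alpha,1-\alpha)$. Initial thresholds are arbitrary points of $A$. Note that $|g_t|\le1$.

## 2 Model I: Adversarial Scores

**Theorem 1** ([9, Theorem 3]). *With $\eta=\sqrt{2D(D+\mathcal P_T)/T}$, the update (1) satisfies*
$$Q(T)\le\frac1\tau\sqrt{2TD(D+\mathcal P_T)},\qquad R(T)\le\frac L\kappa\sqrt{2TD(D+\mathcal P_T)}.$$

*Proof.* Apply Lemma 6 of Section 6 with one cell, $a_t=r_t$, $w=D$, and $\sigma(e)=e/D$ clipped to $[-1,1]$. This gives
$$\sum_t\big[\alpha(q_t-r_t)_++\tau(r_t-q_t)_+\big]=\sum_t(q_t-r_t)g_t\le\frac{D(D+\mathcal P_T)}\eta+\frac{\eta T}2 .$$
The left side is at least $\tau Q(T)$ and at least $\kappa R(T)/L$. ∎

This case of the lemma is Zinkevich's argument [12].

## 3 Model II: Stochastic Scalar Scores

Take $A=[0,1]$. Assume that the scores are independent and have densities at least $f_{\min}>0$ on $A$.

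### 3.1 Algorithm: Sliding-Window Empirical Quantile

The first $W$ thresholds are arbitrary. For $t>W$, let $\widehat F$ be the empirical distribution function of $r_{t-W},\dots,r_{t-1}$, and play $q_t=\min\{q\in A:\widehat F(q)\ge\tau\}$.

### 3.2 Upper Bound

**Theorem 2** ([9, Theorem 6]). *For every $W\ge1$,*
$$Q(T)\le W(1+V_T)+T\sqrt{2/W},\qquad R(T)\le LQ(T)/f_{\min}.$$
*In particular, $W=\Theta\big((T/(1+V_T))^{2/3}\big)$ gives $Q(T)=O\big(T^{2/3}(1+V_T)^{1/3}\big)$.*

The proof, in Section 7, uses Chebyshev's inequality in place of uniform concentration.

### 3.3 Minimax Lower Bound

One construction serves both stochastic models, so we state the two bounds together.

**Theorem 3.** *Let $A=[0,1]$, $\Lambda(q)=q$ and $0<S\le T$. For every online algorithm, even one that observes the scores, there are instances with independent rounds and score densities in $[1/2,3/2]$ such that:*

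*(a) in Model II, $V_T\le S$, and both $Q(T)$ and $R(T)$ are $\Omega(T^{2/3}S^{1/3})$;*

*(b) in Model III, Assumption 4 below holds, $\mathcal S_T\le S$, and both $Q(T)$ and $R(T)$ are $\Omega\big(T^{\frac{2\beta+d}{3\beta+d}}S^{\frac{\beta}{3\beta+d}}\big)$.*

*The constants depend only on $\alpha$ and, in (b), on $H,\beta,d$.*

Part (a) is [9, Theorem 7] without the factor $f_{\min}$; see also [7]. The proof is in Section 8.

## 4 Model III: Stochastic Conditional Scores

### 4.1 Assumptions

**Assumption 4.**

1. **Hölder oracle.** We have $u_t^*(x)\in A$ and $F_t(u_t^*(x)\mid x)=\tau$. For fixed $H>0$ and $\beta\in(0,1]$, $|u_t^*(x)-u_t^*(x')|\le H\|x-x'\|^\beta$.
2. **Independence.** The pairs $(X_t,r_t)$ are independent across $t$.
3. **Score density.** On $A$, each $F_t(\cdot\mid x)$ has a density with values in $[f^s_{\min},f^s_{\max}]$, where $f^s_{\min}>0$.

These conditions are contained in (C1) and (C4) of [9]. We do not need its spatial continuity condition (C2), its step-size restriction (C5), or its bounds on the covariate density.

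### 4.2 Algorithm: Hölder-Partitioned ACI (HP-ACI)

Partition $[0,1]^d$ into $N=\lceil1/h\rceil^d$ boxes with sides at most $h$. Cell $j$ keeps a threshold $q_t^j$. If $X_t$ lies in cell $j(t)$, the learner plays $q_t(X_t)=q_t^{j(t)}$ and applies (1) to that threshold. The other thresholds stay fixed.

### 4.3 Main Result

**Theorem 5** (Conditional tracking bound). *Under Assumption 4, let $h\in(0,1]$ and $\eta>0$, and put*
$$w=Hd^{\beta/2}h^\beta,\qquad B=\frac{N(D+\mathcal S_T)}{\eta}+\frac{\eta T}{2w}.$$
*Then HP-ACI satisfies*
$$Q(T)\le B+3f^s_{\max}wT,\qquad R(T)\le L\Big(\frac{B}{f^s_{\min}}+3wT\Big).\tag{2}$$
*Consequently $Q(T)=O(\rho)$ and $R(T)=O(L\rho/f^s_{\min})$ in each of the following cases.*

*(i) **The tuning and rate of [9, Theorem 9].** Here $\mathcal S_T=\Omega\big(T^{-3\beta/(6\beta+2d)}\big)$ and*
$$h=\Big(\frac{\mathcal S_T^2}{T}\Big)^{\frac1{6\beta+d}},\qquad \eta=\Theta\Big(\Big(\frac{\mathcal S_T^2}{Th^d}\Big)^{1/3}\Big),\qquad \rho=T^{\frac{5\beta+d}{6\beta+d}}\,\mathcal S_T^{\frac{2\beta}{6\beta+d}}.$$

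*(ii) **A better tuning.** Here $\mathcal S_T\ge0$ is arbitrary and*
$$h=\Big(\frac{1+\mathcal S_T}{T}\Big)^{\frac1{3\beta+d}},\qquad \eta=\Theta(h^{2\beta}),\qquad \rho=T^{\frac{2\beta+d}{3\beta+d}}(1+\mathcal S_T)^{\frac{\beta}{3\beta+d}}.$$

*Apart from the constants in $\Theta$ and $\Omega$, the implied constants depend only on $H,\beta,d,D$ and, for $Q(T)$, on $f^s_{\max}$.*

**Remark 1** (Case (i) covers the whole range in which the claim is true). No lower bound on $\mathcal S_T$ is stated in [9], whose proof omits the initial error. However, the claim fails whenever $0<\mathcal S_T=o(T^{-3\beta/(6\beta+2d)})$. For the tuning in (i), this condition says that $n:=Th^{3\beta+d}\to0$. It also forces $h\to0$ and $\eta=\Theta(h^{2\beta})\to0$.

To see the failure, take $A=[0,1]$, $\Lambda(q)=q$, uniform covariates and initial thresholds $0$. Let the scores be independent of the covariates and uniform on $A$ for $t<T$. In round $T$, use a density in $[1/2,3/2]$ with quantile $\tau+\mathcal S_T$. All assumptions of [9] hold for large $T$.

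Each cell has probability at most $h^d$, so $\mathbb E\,q_t(X_t)\le\eta h^d(t-1)$. Hence every round $t<T$ with $\eta h^d(t-1)\le\tau/2$ contributes at least $\tau/2$ to the regret and to the expected under-coverage. Both totals are therefore
$$\Omega\big(\min\{T,h^{-2\beta-d}\}\big)=\rho\cdot\Omega\big(\min\{h^{-\beta},1/n\}\big),$$
which is not $O(\rho)$. The bounds (2) remain valid in this range.

**Remark 2** (The improved rate). By Theorem 3(b), the rate in (ii) is minimax optimal for path-length budgets between $1$ and $T$. It is sublinear whenever $\mathcal S_T=o(T)$, while (i) requires $\mathcal S_T=o(\sqrt T)$. For $\beta=d=1$ and $\mathcal S_T=1$, it lowers $T^{6/7}$ to $T^{3/4}$.

**Remark 3** (Where the assumptions enter). The coverage bound does not use the density floor, and the regret bound does not use the density ceiling. Independence is used only to compute the conditional mean of $g_t$.

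## 5 Conclusions

The guarantee for partitioned ACI rests on one fact: once a threshold is farther from the oracle than the oracle varies within a cell, its expected update points the right way. A potential that is flat at short range and linear at long range turns this fact into coverage and efficiency bounds of optimal order. As in the corresponding theorems of [9], the tunings use the drift budget. We have not addressed adaptation to an unknown budget.

## 6 Proof of Theorem 5

### Step 1: Telescoping

**Lemma 6.** *Let $w>0$, and let $\sigma:\mathbb R\to[-1,1]$ be odd, nondecreasing and $(1/w)$-Lipschitz. For each cell $j$, let $a_1^j,\dots,a_T^j\in A$ satisfy $\sum_{t<T}|a_{t+1}^j-a_t^j|\le S$. Put $e_t=q_t^{j(t)}-a_t^{j(t)}$. Then, on every realization,*
$$\sum_{t=1}^T\sigma(e_t)\,g_t\le\frac{N(D+S)}\eta+\frac{\eta T}{2w}.$$

*Proof.* The function $\phi(e)=\int_0^e\sigma$ is a nonnegative, nondecreasing, $1$-Lipschitz function of $|e|$. Set $\Phi_t=\sum_j\phi(q_t^j-a_t^j)$, with $a_{T+1}^j=a_T^j$.

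Projection onto $A$ does not increase the distance to a point of $A$, and $\phi'$ is $(1/w)$-Lipschitz. So for the visited cell $j=j(t)$,
$$\phi(q_{t+1}^j-a_t^j)\le\phi(e_t-\eta g_t)\le\phi(e_t)-\eta\,\sigma(e_t)g_t+\frac{\eta^2}{2w}.$$
The other thresholds do not move. Since $\phi$ is $1$-Lipschitz,
$$\Phi_{t+1}\le\Phi_t-\eta\,\sigma(e_t)g_t+\frac{\eta^2}{2w}+\sum_j|a_{t+1}^j-a_t^j|.$$
Sum over $t$, and use $\Phi_1\le ND$ and $\Phi_{T+1}\ge0$. ∎

### Step 2: Bounding $Q(T)$ and $R(T)$

Denote the threshold error and the coverage error by
$$\delta_t=q_t(X_t)-u_t^*(X_t),\qquad G_t=F_t(q_t(X_t)\mid X_t)-\tau .$$
By independence, $G_t$ is the mean of $g_t$ given $X_t$ and the past. It has the sign of $\delta_t$, and
$$f^s_{\min}|\delta_t|\le|G_t|\le f^s_{\max}|\delta_t|.\tag{3}$$

Fix a point $x_j$ in each cell. We apply Lemma 6 with $a_t^j=u_t^*(x_j)$, $S=\mathcal S_T$, and the odd function $\sigma$ that equals $0$ on $[0,w]$, equals $1$ on $[2w,\infty)$, and is linear in between.

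Cells have diameter at most $\sqrt d\,h$, so the Hölder condition gives $|e_t-\delta_t|\le w$. If $\sigma(e_t)\ne0$, then $|e_t|>w$, so $e_t$, $\delta_t$ and $G_t$ share a sign. If $|\delta_t|>3w$, then $|\sigma(e_t)|=1$. Therefore
$$|G_t|\,\mathbf 1\{|\delta_t|>3w\}\le\sigma(e_t)G_t .$$
Since $e_t$ is determined by $X_t$ and the past, $\mathbb E[\sigma(e_t)G_t]=\mathbb E[\sigma(e_t)g_t]$. The lemma now gives
$$\sum_{t=1}^T\mathbb E\big[|G_t|\,\mathbf 1\{|\delta_t|>3w\}\big]\le B .$$
By (3), the rounds with $|\delta_t|>3w$ thus contribute at most $B$ to $Q(T)$ and at most $LB/f^s_{\min}$ to $R(T)$. Every other round contributes at most $3f^s_{\max}w$ and $3Lw$, respectively. This proves (2).

### Step 3: Substituting the parameters

In both (i) and (ii), $\eta=\Theta(h^{2\beta})$ and $\rho=Th^\beta$. Also $f^s_{\min}D\le1$, because a density integrates to at most one. If $h>1$, the claims follow from $Q(T)\le T$ and $R(T)\le LDT$.

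Otherwise $N\le(2/h)^d$, and (2) shows that both $Q(T)$ and $f^s_{\min}R(T)/L$ are
$$O\Big(Th^\beta+\frac{1+\mathcal S_T}{h^{2\beta+d}}\Big)=\rho\cdot O\Big(1+\frac{1+\mathcal S_T}{n}\Big),\qquad n=Th^{3\beta+d}.$$
In (i), the condition on $\mathcal S_T$ says that $n=\Omega(1)$, and $\mathcal S_T^2=nh^{3\beta}\le n$. In (ii), $n=1+\mathcal S_T$. In both cases the bound is $O(\rho)$. ∎

## 7 Proof of Theorem 2

### Step 1: Estimation error

Fix $t>W$, and let $\bar F$ be the average of $F_{t-W},\dots,F_{t-1}$. It increases continuously from $0$ to $1$ on $A$. For fixed $v\in A$, the variable $\widehat F(v)$ has mean $\bar F(v)$ and variance at most $1/(4W)$. Moreover, $q_t\le v$ exactly when $\widehat F(v)\ge\tau$.

Let $y>0$. If $\bar F(v)=\tau+y$, then $\bar F(q_t)>\tau+y$ implies $\widehat F(v)<\tau$. If $\bar F(v)=\tau-y$, then $\bar F(q_t)<\tau-y$ implies $\widehat F(v)\ge\tau$. When no such $v$ exists, the corresponding event is empty. Chebyshev's inequality bounds each probability by $1/(4Wy^2)$, so
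$$\mathbb E|\bar F(q_t)-\tau|\le\int_0^\infty\min\Big\{1,\frac1{2Wy^2}\Big\}\,dy=\sqrt{2/W}.$$

### Step 2: Drift

We have $\|\bar F-F_t\|_\infty\le\sum_{k=t-W}^{t-1}\|F_{k+1}-F_k\|_\infty$, and these bounds sum over $t$ to at most $WV_T$. The first $W$ rounds cost at most $W$. This proves the bound on $Q(T)$. The bound on $R(T)$ follows from $f_{\min}|q_t-u_t^*|\le|F_t(q_t)-\tau|$. ∎

## 8 Proof of Theorem 3

We combine the time blocks of [2, 7, 9] with Assouad's method. We use three standard facts [8, Chapter 2]:

- KL divergence adds over independent observations.
- $\mathrm{KL}(\mathrm{Ber}(p)\|\mathrm{Ber}(p'))\le(p-p')^2/(p'(1-p'))$.
- A test between two equally likely laws errs with probability at least $\frac12\big(1-\sqrt{\mathrm{KL}/2}\big)$.

### Step 1: Construction

For $|\theta|\le\kappa/2$, let $P_\theta$ spread mass $\tau+\theta$ uniformly on $[0,\tau]$ and the rest uniformly on $(\tau,1]$. Its density lies in $[1/2,3/2]$, so $R(T)\ge\frac23Q(T)$ on all instances below. Its distribution function $F_\theta$ and $\tau$-quantile $u_\theta$ satisfy
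$$\|F_\theta-F_{\theta'}\|_\infty=|\theta-\theta'|,\qquad |u_\theta-u_{\theta'}|\le2|\theta-\theta'|.$$
The Bernoulli bound gives $\mathrm{KL}(P_\theta\|P_{-\theta})\le16\theta^2/\kappa$.

Take uniform covariates, $N$ cells of equal volume, a function $b:[0,1]^d\to[0,1]$, and $0<\varepsilon\le\kappa/2$. Cut time into blocks of length $m=\lceil\kappa N/(32\varepsilon^2)\rceil$, the last possibly shorter. Draw an independent uniform sign $\omega_{k,j}$ for each block $k$ and cell $j$. For $t$ in block $k$ and $x$ in cell $j$, let the score have law $P_{\theta_t(x)}$, where $\theta_t(x)=\varepsilon\,\omega_{k,j}\,b(x)$.

There are at most $T/m$ block boundaries. Each adds at most $4\varepsilon$ to $V_T$ or $\mathcal S_T$, so the drift is at most
$$128\,\varepsilon^3T/(\kappa N).\tag{4}$$

### Step 2: Testing one sign

Fix $t$ in block $k$. Condition on $X_t=x$ in cell $j$ and on all signs except $\omega_{k,j}$. The two possible laws of the past have KL divergence at most $16(m-1)\varepsilon^2/(\kappa N)\le1/2$.

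Consider the test that guesses $\omega_{k,j}=+1$ exactly when $q_t(x)<\tau$. It errs with probability at least $1/4$. Since $F_\theta(\tau)=\tau+\theta$, a wrong guess makes the coverage error at least $\varepsilon b(x)$. Averaging over the signs, we find a choice of them for which
$$Q(T)\ge\tfrac14\,\varepsilon T\,\mathbb E\,b(X_1).\tag{5}$$

### Step 3: Choosing the parameters

For (a), take $N=1$, $b\equiv1$ and $\varepsilon=\frac\kappa4(S/T)^{1/3}$. Then (4) is at most $S$, and (5) gives the claim.

For (b), use the grid with $1/h=\lceil(T/S)^{1/(3\beta+d)}\rceil$, and let $\Gamma$ be the union of the cell boundaries. Take
$$b(x)=\big(\operatorname{dist}(x,\Gamma)/h\big)^\beta,\qquad \varepsilon=\tfrac16\min(H,\kappa)\,h^\beta .$$
Within a cell, $|b(x)-b(x')|\le(\|x-x'\|/h)^\beta$. If $x$ and $x'$ lie in different cells, the segment joining them meets $\Gamma$, so $b(x)$ and $b(x')$ are each at most $(\|x-x'\|/h)^\beta$. Hence $u_t^*$ is $\beta$-Hölder with constant $4\varepsilon h^{-\beta}\le H$.

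The drift (4) is at most $Th^{3\beta+d}\le S$. Finally, $b\ge4^{-\beta}$ on the central cube of side $h/2$ in each cell, so $\mathbb E\,b(X_1)\ge2^{-d}4^{-\beta}$. Thus (5) gives
$$Q(T)=\Omega(Th^\beta)=\Omega\Big(T^{\frac{2\beta+d}{3\beta+d}}S^{\frac{\beta}{3\beta+d}}\Big).\qquad∎$$
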